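# The Regret of Minimax Control with a Large Wasserstein Penalty When the Plant Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax linear-quadratic control with a Wasserstein penalty has a closed-form solution when the system matrices are known. We determine how much is lost over $T$ stages when they are not. We assume state feedback, positive definite weights, and a plant in a compact set of stabilizable pairs with nonempty interior. The nominal disturbance is centered, bounded and nondegenerate in every state direction, and the penalty exceeds a threshold independent of $T$. The controller may randomize and knows $T$, while the opponent may choose unbounded, history-dependent distributions. If the opponent does not see the current input, the minimax regret is determined, within a factor $O(\log^2T)$, by the least Fisher information in Wasserstein balls around the nominal law. It is of exact order $\log T$ for an empirical distribution and $\sqrt T$ for a law with finite Fisher information. Up to logarithms, it is $T^{2/5}$ for the uniform law on a cube, and every exponent in $(0,1/2)$ occurs. If the opponent sees the current input, the regret is linear in $T$.

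## I. Introduction

A controller designed from data usually knows neither the disturbance distribution nor the plant. Distributionally robust control addresses the first difficulty, and adaptive control the second. The two interfere, because an opponent who alters the disturbance distribution also alters the data from which the plant must be identified. This work asks whether the optimal robust guarantee survives when the plant has to be learned from such data, and at what cost.

Our starting point is the game of Kim and Yang [1], in which the opponent pays $\lambda$ times the squared Wasserstein distance from an empirical distribution. They solve it by an $H_\infty$ Riccati equation. The opponent sees the current input in [1] but not in the later version [2], and the solution is the same. These papers assume a known plant, as does work on distributionally robust regret [3], [4].

For unknown plants with independent Gaussian noise, the optimal regret is of order $\sqrt T$ [5], [6], and it becomes logarithmic under additional structure [7]–[9]. For bounded disturbances fixed in advance, square-root regret against the best linear controller in hindsight is attainable [10]. Minimax adaptive control allows arbitrary disturbances, but seeks one $\ell_2$-gain bound for the whole model set [11]–[13]. We are not aware of an earlier regret rate relative to each plant's own value in the Wasserstein game.

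We show that the rate is governed by the geometry of the nominal law $\nu$. Let $1/V(r)$ be the least directional Fisher information within Wasserstein distance $r$ of $\nu$, and put

$$\Phi(T):=\sup_{r>0}\min\{Tr^2,\;V(r)/r^2\}.$$

Under the assumptions listed in the abstract, including a sufficiently large $\lambda$, the minimax regret against an opponent who does not see the current input satisfies

$$\Phi(T)+\log T\;\lesssim\;\mathcal R_T\;\lesssim\;\min\{\Phi(T)\log^2T,\ \sqrt T\}$$

for large $T$. For empirical distributions we close the gap and obtain $\mathcal R_T\asymp\log T$. No stabilizing gain is given to the controller. Under the information pattern of [1], by contrast, every policy has linear regret.

Several ingredients are borrowed. Minimizing Fisher information over a neighborhood is Huber's idea [14]. The plant perturbations that optimal feedback cannot reveal go back to Polderman [15]; they underlie the lower bounds of [6], and of [8], which uses the van Trees inequality. Our recovery rule is a form of pre-routed switching [16], and our tests are betting tests of independence, as in [17].

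Section II formulates the problem, and Section III relates regret to deviations from the known-plant solution. Section IV constructs the policy, and Section V constructs the opponent. Section VI derives explicit rates and compares them with stochastic and $H_\infty$ adaptive control.

## II. The Setup

### A. Ambiguity in the Plant and the Disturbance

We study the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\tag{1}$$

with $x_t,w_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. An invertible disturbance matrix can be absorbed by a change of coordinates. Write $\Theta=[A\ B]$ and $z_t=(x_t,u_t)$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $|x|_M^2=x^\top Mx$. The controller knows a set $\mathcal M\ni\Theta$ and a nominal law $\nu$, such as an empirical distribution.

**Assumption 1.** The set $\mathcal M$ is compact and consists of stabilizable pairs. The weights $Q,R$ are positive definite. The law $\nu$ has mean zero, support in $\{|w|\le\bar w\}$, and covariance $\Sigma\succeq\sigma I$ with $\sigma>0$.

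### B. Minimax Regret with Wasserstein Distance

A policy $\pi$ draws $u_t$ from a Borel kernel given $h_t=(x_0,u_0,\dots,x_t)$, and may depend on $T$. The opponent $\gamma$ knows $\Theta$ and $\pi$, and selects the conditional law $\mu_t$ of $w_t$. It is *blind* if $\mu_t=\gamma_t(h_t)$ and *sighted* if $\mu_t=\gamma_t(h_t,u_t)$. The cost is

$$J_T:=\mathbb E\sum_{t<T}\big[|x_t|_Q^2+|u_t|_R^2-\lambda W_2(\mu_t,\nu)^2\big].$$

We admit every opponent whose expected penalty is finite.

Throughout, $c$ denotes positive constants that depend only on $(\mathcal M,Q,R,\bar w,\sigma)$ and may change from line to line.

**Assumption 2.** $\lambda\ge\lambda_0$, where $\lambda_0$ is a sufficiently large constant of this type.

With $\Gamma:=(I-P/\lambda)^{-1}$, the algebraic Riccati equation of [1] reads

$$|x|_P^2=\min_u\big\{|x|_Q^2+|u|_R^2+|Ax+Bu|_{\Gamma P}^2\big\}.\tag{2}$$

Set

$$G:=R+B^\top\Gamma PB,\qquad K:=-G^{-1}B^\top\Gamma PA,\qquad \rho_\Theta:=\operatorname{tr}(\Gamma P\Sigma).$$

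At $1/\lambda=0$, (2) is the LQR equation. Its derivative in $P$ at the stabilizing solution is an invertible Lyapunov operator. The implicit function theorem and compactness therefore give a locally unique solution, smooth in $(\Theta,1/\lambda)$. Uniformly on $\mathcal M$,

$$0\prec P\preceq cI\preceq\tfrac\lambda2I,\qquad \big|(\Gamma(A+BK))^t\big|\le c\,(1-1/c)^t,\tag{3}$$

and $P,K$ are $c$-Lipschitz in $\Theta$. In particular $I\preceq\Gamma\preceq2I$.

Lemma 1 below shows that the known-plant value is $T\rho_\Theta+O(1)$ against either class of opponents. We therefore define

$$\mathcal R_T:=\inf_\pi\ \sup_{\Theta\in\mathcal M}\ \sup_{\gamma\text{ blind}}\ (J_T-T\rho_\Theta),$$

and write $\mathcal R_T^+$ for the same quantity with sighted opponents.

### C. Least Fisher Information

For a unit vector $e$, let

$$I_e(\mu):=\sup_\varphi\frac{\big(\int e^\top\nabla\varphi\,d\mu\big)^2}{\int\varphi^2\,d\mu},$$

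where $\varphi$ ranges over bounded $C^1$ functions with bounded gradient and nonzero denominator (cf. [14]). For a positive, locally Lipschitz density $p$, this equals $\int(e^\top\nabla p)^2/p$. Convolution does not increase it. Define

$$V_e(r):=\sup\{1/I_e(\mu):W_2(\mu,\nu)\le r\},\qquad V(r):=\sup_{|e|=1}V_e(r),$$

and let $\Phi$ be as in Section I. Gaussian smoothing along $e$ and the Cramér–Rao inequality give

$$r^2\le V_e(r)\le(\bar w+r)^2.\tag{4}$$

In particular $\Phi(T)\ge1$.

## III. Deviations from the Known-Plant Solution

Write $u_t=\bar u_t+\eta_t$. Here $\bar u_t:=\mathbb E[u_t\mid h_t]$ against a blind opponent, and $\bar u_t:=u_t$ against a sighted one. Put $\bar z_t=(x_t,\bar u_t)$.

For the analysis only, attach to each $w_t$ a variable $\omega_t$. Let $\mathcal F_t$ be generated by $h_t$, $\bar u_t$ and $\omega_0,\dots,\omega_{t-1}$. Given $\mathcal F_t$, the pair $(w_t,\omega_t)$ is a coupling of $\mu_t$ and $\nu$ that is independent of $\eta_t$. Optimal couplings can be chosen measurably [18, Cor. 5.22]. Define $\xi_t$ by

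$$x_{t+1}=\Gamma(\Theta\bar z_t+\omega_t)+B\eta_t+\xi_t.\tag{5}$$

The worst-case distribution of [1] corresponds to $\xi_t=0$, so $\xi_t$ measures the opponent's departure from it.

Let $\chi_t:=\mathbf 1\{|x_t|\le c_0\}$, where $c_0\ge1$ is a constant of type $c$, large enough for Appendices I and II. Set

$$U:=\mathbb E\sum_{t<T}|\bar u_t-Kx_t|^2,\qquad H:=\mathbb E\sum_{t<T}|\eta_t|^2,$$

$$D:=\mathbb E\sum_{t<T}|\xi_t|^2,\qquad X:=\mathbb E\sum_{t\le T}(1-\chi_t)|x_t|^2.$$

Assumptions 1 and 2 are in force from now on. In the next two lemmas, states and inputs are assumed square integrable.

**Lemma 1.** *For any couplings, $X\le c(U+H+D)$ and*

$$J_T-T\rho_\Theta\ge(U+H)/c-3\lambda D-c.\tag{6}$$

*For optimal couplings,*

$$J_T-T\rho_\Theta\le c(U+H)-\lambda D/2.\tag{7}$$

*Proof.* See Appendix I. ∎

Thus $u_t=Kx_t$ guarantees $T\rho_\Theta$, while the blind opponent with $\xi_t=0$ enforces $T\rho_\Theta-c$.

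The next lemma says that the opponent cannot remove the excitation of the state without increasing $D$.

**Lemma 2.** *Let $E_t$ be $\mathcal F_t$-measurable matrices with $n$ columns and $|E_t|\le\beta$. Then*

$$\sigma\,\mathbb E\sum_{t<T}|E_t|^2\le3\,\mathbb E\sum_{t<T}\chi_t|E_tx_t|^2+c\,\mathbb E\sum_{0<t<T}|E_t-E_{t-1}|^2+c\beta^2(1+X+D).$$

*Proof.* The variable $\omega_{t-1}$ is independent of $(\mathcal F_{t-1},\eta_{t-1})$, and $\Gamma\Sigma\Gamma\succeq\sigma I$. Hence (5) gives

$$\sigma\,\mathbb E|E_{t-1}|^2\le\mathbb E|E_{t-1}(x_t-\xi_{t-1})|^2.$$

The vector on the right equals

$$\chi_tE_tx_t+\chi_t(E_{t-1}-E_t)x_t+E_{t-1}\big((1-\chi_t)x_t-\xi_{t-1}\big).$$

Square, sum over $0<t<T$, and bound $|E_{T-1}|$ by $\beta$. ∎

## IV. An Adaptive Minimax Policy

By (7), estimation errors are harmless if they can be charged to $D$ with a constant independent of $\lambda$. The policy is built to make this possible.

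Fix $T\ge2$ and a $1/T$-net $\mathcal N\subset\mathcal M$ with $\log|\mathcal N|\le c\log T$. The controller maintains estimates $\hat A_t,\hat B_t$ of norm at most $c$. Let $\hat K_t,\hat\Gamma_t$ be the matrices associated with a point of $\mathcal N$ nearest to $[\hat A_t\ \hat B_t]$. The input is

$$u_t=\bar u_t+\eta_t,\qquad\eta_t=\varepsilon_ts_tb_t.$$

The sign $s_t$ and the standard basis vector $b_t\in\mathbb R^m$ are drawn uniformly and independently. The amplitude $\varepsilon_t\in[0,1]$ and $\bar u_t$ are functions of $h_t$.

### A. Stabilization and Estimation of the State Matrix

**Lemma 3.** *There is a causal rule for $\bar u_t$, not depending on $\Theta$, such that $|\bar u_t|\le c|x_t|$ and, whatever the estimates are,*

$$X\le cD,\qquad U\le c\,\mathbb E\sum_{t<T}|\hat K_t-K|^2+cD.$$

*Proof.* See Appendix II. ∎

Under this rule, all signals are square integrable against any admitted opponent. For a candidate input matrix $B'$, define the residual

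$$y_t(B'):=\hat\Gamma_t^{-1}(x_{t+1}-B'\eta_t)-\hat A_tx_t-\hat B_t\bar u_t.$$

The factor $\hat\Gamma_t^{-1}$ fits the data to the worst-case dynamics (5) rather than to (1). Starting from $\hat A_0=0$, update

$$\hat A_{t+1}=\operatorname{Proj}\Big(\hat A_t+\frac{6\chi_t}{\sigma(t+1)}\,y_t(\hat B_t)\,x_t^\top\Big),\tag{8}$$

where the projection is onto a centered ball containing all state matrices in $\mathcal M$. Let

$$E_B:=\mathbb E\sum_{t<T}|\hat B_t-B|^2,\qquad Y:=\mathbb E\sum_{t<T}|y_t(B)-\omega_t|^2.$$

**Proposition 1.** *There is a constant $c_*$ of type $c$ such that, for any choice of $\hat B_t$ and $\varepsilon_t$ as above,*

$$U+Y\le c_*(\log T+E_B+D).$$

*Proof.* See Appendix III. ∎

Suppose that, under optimal couplings, the estimator of $B$ achieves

$$E_B+H\le F+Y/(2c_*)\tag{9}$$

for some number $F$. Then $E_B+H\le2F+\log T+D$, and (7) gives

$$J_T-T\rho_\Theta\le c(F+\log T)+(c-\lambda/2)D\le c(F+\log T).\tag{10}$$

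It remains to achieve (9) with a small $F$.

### B. Learning the Input Matrix

Against a blind opponent, $y_t(B)$ is independent of $(s_t,b_t)$ given $\mathcal F_t$. A wrong candidate leaves a shift that depends on the sign:

$$y_t(B')=y_t(B)+s_t\varepsilon_t\hat\Gamma_t^{-1}(B-B')b_t.\tag{11}$$

One test detects a given shift for all laws near $\nu$.

**Lemma 4.** *Let $r>0$ and $\alpha\in\mathbb R^n$ with $|\alpha|\le r$. There is a $(1/r)$-Lipschitz function $g_{r,\alpha}:\mathbb R^n\to[-\frac14,\frac14]$ with the following property. For every $\mu$ with finite second moment, if $Z\sim\mu$ and $s$ is an independent uniform sign, then*

$$\mathbb E\,\frac1{1+s\,g_{r,\alpha}(Z+s\alpha)}\le1-\frac{|\alpha|^2}{64\,V((n+3)r)}\Big(1-\frac{W_2(\mu,\nu)^2}{r^2}\Big).$$

*Proof.* See Appendix IV. ∎

Let $d_0:=\max\{1,\operatorname{diam}\mathcal M\}$. The estimator has two parameters, $\ell\ge d_0$ and an integer $J$.

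*Elimination.* The initial candidates are the input matrices of the points of $\mathcal N$. In phase $j=0,\dots,J-1$, use $\varepsilon_t=\varepsilon:=2^{-j}$ and $r:=\ell\varepsilon$, and let $\hat B_t$ be a surviving candidate. For each ordered pair $(B',B'')$ alive at the start of the phase, form the running product, over the steps of the phase, of the factors

$$1+s_t\,g_{r,\alpha_t}(y_t(B')),\qquad\alpha_t:=\varepsilon\hat\Gamma_t^{-1}(B''-B')b_t.\tag{12}$$

Discard $B'$ when one of its products reaches $L:=T^2|\mathcal N|$. The phase ends as soon as the survivors have diameter at most $d_0\varepsilon/2$. If none survives, keep the last estimate and stop probing. Only finitely many functions $g_{r,\alpha}$ are used.

After the last phase, the controller either keeps a survivor and stops probing, or continues as follows.

*Refinement.* Let $\mathcal D$ be the ball of radius $2d_02^{-J}$ around a survivor. Start from that survivor, and use a counter $k$ that begins at $\ell^2$ and increases by one per step. Update

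$$\hat B_{t+1}=\operatorname{Proj}_{\mathcal D}\Big(\hat B_t+\frac m{k\varepsilon_t^2}\,\hat\Gamma_t\,\psi(y_t(\hat B_t))\,\eta_t^\top\Big).\tag{13}$$

For general $\nu$, take $\psi(y)=y$ and $\varepsilon_t^2=k^{-1/2}$. For finitely supported $\nu$, take $\varepsilon_t^2=\ell/k$ and a Lipschitz $\psi$ with $\psi(y)=y-\hat w$ within distance $r_0$ of each atom $\hat w$. Here $r_0$ is one third of the least distance between atoms.

**Theorem 1 (Achievable regret).** *Under Assumptions 1 and 2, the following hold for $T\ge2$.*

1. $\mathcal R_T\le c\min\{\Phi(T)\log^2T,\sqrt T\}$.
2. *If $\nu$ has finite support, then $\mathcal R_T\le c_\nu\log T$, where $c_\nu$ also depends on $\nu$.*
3. *$\mathcal R_T^+\le cT$. If all plants in $\mathcal M$ have the same $B$, then $\mathcal R_T^+\le c\log T$.*

*Proof.* See Appendix V. ∎

## V. Worst-Case Distributions for an Unknown Plant

The lower bounds require both matrices to be uncertain.

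**Assumption 3.** $\mathcal M$ has nonempty interior in $\mathbb R^{n\times(n+m)}$.

Fix an interior point $\Theta(0)=[A_0\ B_0]$ with $A_0$ invertible, and let $P,\Gamma$ be its matrices. For unit vectors $e\in\mathbb R^n$ and $f\in\mathbb R^m$, define a curve $\Theta(a)=[A(a)\ B(a)]$ by

$$B(a)=B_0+a\,\Gamma ef^\top,\qquad\frac{dA}{da}=-\Gamma ef^\top K(a).$$

Here $K(a)$ is given by the gain formula for $\Theta(a)$, with $P$ held fixed. Thus

$$\frac{d\Theta}{da}\,z=\Gamma ef^\top(u-K(a)x).\tag{14}$$

**Lemma 5.** *For $|a|\le1/c$, the plant $\Theta(a)$ lies in $\mathcal M$ and has Riccati solution $P$ and gain $K(a)$. On this interval, $|K(a)-K(a')|\ge|a-a'|/c$.*

*Proof.* By (14) and the envelope theorem, the right side of (2) has zero derivative in $a$. So $P$ solves (2) along the curve, and local uniqueness identifies it with the solution of Section II. Differentiating $RK+B^\top\Gamma P(A+BK)=0$ gives

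$$G\,\frac{dK}{da}=-fe^\top\Gamma^2P(A+BK).$$

At $a=0$, the matrix $A+BK=(I+B_0R^{-1}B_0^\top\Gamma P)^{-1}A_0$ has an inverse of norm at most $c$. Hence $|dK/da|\ge1/c$ there. The second derivative of $K$ is bounded, which completes the proof. ∎

Draw $a$ from a smooth prior on $[-a_0,a_0]$ that vanishes at the endpoints and has finite Fisher information $\mathcal I_0$. Let $\hat a_t:=\mathbb E[a\mid h_t]$, defined recursively. The opponent who knows $a$ generates

$$w_t=\big(\Gamma\Theta(\hat a_t)-\Theta(a)\big)\bar z_t+\Gamma\zeta_t,\tag{15}$$

where $\zeta_t$ is drawn independently from a *mask* $\tilde\mu_t$ close to $\nu$. Then

$$x_{t+1}=\Gamma\Theta(\hat a_t)\bar z_t+B_0\eta_t+\Gamma\big(\zeta_t+a\,e\,f^\top\eta_t\big).\tag{16}$$

The opponent imitates the worst case of the plant that the data currently suggest. Information about $a$ leaks only through $\eta_t$, the part of the input it cannot foresee. A mask with small Fisher information limits this leak.

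**Theorem 2 (Unavoidable regret).** *Under Assumptions 1–3, there is a constant $C$, depending only on $(\mathcal M,Q,R,\bar w,\sigma,\lambda)$, such that for $T\ge2$,*

$$\mathcal R_T\ge\frac{\Phi(T)+\log T}C-C,\qquad\mathcal R_T^+\ge\frac TC-C.$$

*Proof.* See Appendix VI. ∎

The two terms in $\Phi$ have a direct meaning. Tolerating an error $r$ in $B$ costs about $Tr^2$. Resolving it through a mask of radius $r$ takes probing energy about $V(r)/r^2$.

## VI. Relations to Stochastic and $H_\infty$ Adaptive Control

**Corollary 1 (Rates).** *Under Assumptions 1–3, $\mathcal R_T^+\asymp T$ as $T\to\infty$, and the following hold.*

1. *If $\nu$ has finite support, then $\mathcal R_T\asymp\log T$.*
2. *If $I_e(\nu)<\infty$ for some $e$, then $\mathcal R_T\asymp\sqrt T$.*
3. *If $\nu$ has density proportional to $\prod_i(1-w_i^2)^{q-1}$ on $(-1,1)^n$, with $0<q<2$, then*

$$T^{2q/(2+3q)}\lesssim\mathcal R_T\lesssim T^{2q/(2+3q)}\log^2T.$$

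*The uniform law, $q=1$, has exponent $2/5$.*

*Proof.* See Appendix VII. ∎

For an empirical $\nu$ and each $T$, one policy therefore guarantees

$$\mathbb E\sum_{t<T}\big(|x_t|_Q^2+|u_t|_R^2\big)\le T\rho_\Theta+\lambda\,\mathbb E\sum_{t<T}W_2(\mu_t,\nu)^2+c_\nu\log T$$

for every plant in $\mathcal M$ and every blind opponent. This is the known-plant guarantee with one additional term. It does not contradict the stochastic $\sqrt T$ lower bound [6], which has a different benchmark. The worst-case distribution here is atomic, and an opponent who persistently uses a fixed smooth law gives up an amount linear in $T$.

The constant $c_\nu$ must grow as the samples approach a smooth law. Suppose $W_2(\mu,\nu)\le\delta$ and $I_e(\mu)\le I$, with $I\ge1$. Taking $r=\max\{\delta,T^{-1/4}\}$ gives

$$\Phi(T)\ge\min\{\sqrt T,\delta^{-2}\}/I.$$

The square-root regime thus persists until $T$ is of order $\delta^{-4}$.

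The connection with $H_\infty$ control explains why $\lambda$ cannot merely be large enough for each plant separately. Take $n=m=1$, $B=Q=1$, $|A|\le\bar a$ and $R=\bar a^{-2}$. With $A$ known, deadbeat control has finite average cost for every $\lambda>2$. With $A$ unknown, let the opponent choose $w_0=y$ and use $\nu$ afterwards. The law of $(x_1,u_1)$ is the same for $A=\pm\bar a$, so one of these plants has $\mathbb Ex_2^2\ge\bar a^2\mathbb Ex_1^2$. Letting $y\to\infty$ gives $\mathcal R_3=\infty$ whenever $\lambda<\bar a^2$. Obstructions of this kind are familiar from [11].

## VII. Conclusions and Future Work

Under Assumptions 1–3, the optimal average-cost guarantee of Wasserstein minimax control can be attained without knowing the plant if the current input is hidden from the opponent, and cannot if it is visible. In the first case, least Fisher information determines the regret within a factor $O(\log^2T)$. The order is exact for empirical laws and for laws with finite Fisher information.

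We have not removed the logarithmic gap for other laws or identified the smallest admissible penalty. The policy is not claimed to be computationally efficient. Disturbances that enter through a proper subspace and partial observations also remain open.

## Appendix I: Proof of Lemma 1

Let $\Lambda:=\lambda I-P$, so that $\frac\lambda2I\preceq\Lambda\preceq\lambda I$. Completing the square gives

$$|y|_P^2-\lambda|y-q|^2=|q|_{\Gamma P}^2-|y-\Gamma q|_\Lambda^2.$$

Apply this with $y=\Theta\bar z_t+w_t$ and $q=\Theta\bar z_t+\omega_t$, and use (2). The terms linear in $\omega_t$ or $\eta_t$ that remain have mean zero. With $\delta_t:=\bar u_t-Kx_t$, we obtain

$$\begin{aligned}S_t&:=\mathbb E\big[|x_t|_Q^2+|u_t|_R^2-\lambda|w_t-\omega_t|^2\big]\\&=\rho_\Theta+\mathbb E\big[|x_t|_P^2-|x_{t+1}|_P^2+|\delta_t|_G^2+|\eta_t|_{R+B^\top PB}^2-|\xi_t|_\Lambda^2\big].\end{aligned}\tag{17}$$

We have $J_T\ge\sum_{t<T}S_t$, with equality for optimal couplings. Summing (17) proves (7).

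Equation (5) can be written as

$$x_{t+1}=\Gamma(A+BK)x_t+\Gamma\omega_t+(\Gamma B\delta_t+B\eta_t+\xi_t).$$

By (3) and Young's convolution inequality, $|x_t|\le c+f_t$, where $\mathbb E\sum_{t\le T}f_t^2\le c(U+H+D)$. If $c_0\ge2c$, then $|x_t|\le2f_t$ whenever $\chi_t=0$. This bounds $X$.

For (6) we must control the terminal term. Since $w_t-\omega_t=(\Gamma-I)(\Theta\bar z_t+\omega_t)+\xi_t$ and $|\Gamma-I|\le c/\lambda$, Assumption 2 gives

$$S_t\ge\mathbb E\big(|\delta_t|^2+|\eta_t|^2\big)/c-2\lambda\,\mathbb E|\xi_t|^2-c.\tag{18}$$

For an integer $1\le k\le T$, some $T'\in(T-k,T]$ satisfies $\mathbb E|x_{T'}|^2\le c_0^2+X/k$. Use (17) for $t<T'$ and (18) for $t\ge T'$. Then

$$J_T-T\rho_\Theta\ge(U+H)/c-2\lambda D-ck-c(U+H+D)/k.$$

A sufficiently large constant $k$ yields (6). If $T<k$, (18) alone suffices. ∎

## Appendix II: Proof of Lemma 3

Cover $\mathcal M$ by finitely many compact sets, each uniformly stabilized by one gain. Concatenate these gains, repeating each long enough to undo, on its own set, the growth caused by its predecessors. This gives gains $F_0,\dots,F_{\tau-1}$ such that, for every plant in $\mathcal M$, some product $(A+BF_i)\cdots(A+BF_0)$ has norm at most $1/8$. For large $\lambda$, the same holds for $\Gamma\Theta$ with bound $1/4$.

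An *episode* starting at time $s$ applies $\bar u_{s+i}=F_ix_{s+i}$. It ends when the state norm is at most $|x_s|/2$, or after $\tau$ steps. Let $\bar\xi$ be the largest $|\xi_t|$ in the episode. If the norm is never halved, then (5), evaluated at the contracting product, gives $|x_s|/2\le|x_s|/4+c(1+\bar\xi)$. In either case, for a constant $c_1$,

$$|x_{\rm end}|\le|x_s|/2+c_1(1+\bar\xi).\tag{19}$$

The rule has two modes. In *normal mode*, which is the initial one, it uses $\bar u_t=\hat K_tx_t$. When $|x_t|>c_2$, it enters *recovery* and runs episodes until one ends with $|x|\le4c_1$. It then returns to normal mode. By (3), we can choose $c_2\ge4c_1$ so that a normal period cannot end unless one of its steps has

$$|\Gamma B(\hat K_t-K)x_t|+|\xi_t|>1.$$

Consequently, the number of recoveries is at most $c\sum_t(|\hat K_t-K|^2+|\xi_t|^2)$.

Every episode starts above $4c_1$, so (19) gives $|x_{\rm end}|\le\frac34|x_s|+c_1\bar\xi$. Episodes have bounded length, and a recovery starting at time $s$ has $|x_s|\le c+|\xi_{s-1}|$. Hence, for a constant $\kappa<1$, throughout that recovery,

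$$|x_t|\le c\kappa^{t-s}+c\sum_{i=s-1}^{t-1}\kappa^{t-i}|\xi_i|.\tag{20}$$

For large $c_0$, (20) gives $X\le cD$ as in Appendix I. It also shows that each recovery contributes at most $c(1+\sum|\xi_i|^2)$ to $\sum|\delta_t|^2$, the first sum running over that recovery and the preceding step. A normal step contributes at most $c_2^2|\hat K_t-K|^2$. Adding these contributions proves the bound on $U$. ∎

## Appendix III: Proof of Proposition 1

Write $\tilde A_t=\hat A_t-A$, $\tilde B_t=\hat B_t-B$ and $E_A=\mathbb E\sum_{t<T}|\tilde A_t|^2$. The Lipschitz bounds and $\Gamma^{-1}=I-P/\lambda$ give

$$|\hat K_t-K|+\lambda|\hat\Gamma_t^{-1}-\Gamma^{-1}|\le c\big(|\tilde A_t|+|\tilde B_t|+1/T\big).$$

By (5),

$$y_t(B)-\omega_t=-\tilde A_tx_t-\tilde B_t\bar u_t+(\hat\Gamma_t^{-1}\Gamma-I)(\Theta\bar z_t+\omega_t)+\hat\Gamma_t^{-1}\xi_t.$$

Together with Lemma 3, these relations imply

$$U+Y\le c(1+E_A+E_B+D).\tag{21}$$

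With (11), they also give $y_t(\hat B_t)=\omega_t-\tilde A_tx_t+d_t$, where

$$\chi_t|d_t|\le c\big(|\tilde B_t|+|\tilde A_t|/\lambda+1/T+|\xi_t|\big).$$

Projection does not increase the distance to $A$, and $\mathbb E[\omega_t\mid\mathcal F_t]=0$. Expanding (8) therefore yields

$$(t+1)\mathbb E|\tilde A_{t+1}|^2-t\,\mathbb E|\tilde A_t|^2\le\mathbb E|\tilde A_t|^2-\frac6\sigma\mathbb E\,\chi_t\big(|\tilde A_tx_t|^2-|d_t|^2\big)+\frac{c(1+\mathbb E|\xi_t|^2)}{t+1}.$$

Summing,

$$\frac6\sigma\,\mathbb E\sum_{t<T}\chi_t|\tilde A_tx_t|^2\le(1+c/\lambda^2)E_A+c(\log T+E_B+D).$$

By (8), $\mathbb E\sum|\hat A_t-\hat A_{t-1}|^2\le c(1+D)$. Lemma 2 with $E_t=\tilde A_t$ then shows that the left side is at least $2E_A-c(1+D)$. For large $\lambda$, it follows that $E_A\le c(\log T+E_B+D)$. Substitute this in (21). ∎

## Appendix IV: Proof of Lemma 4

For $\alpha=0$, take $g=0$. Otherwise let $\iota:=|\alpha|^2/(64V((n+3)r))$, and let $\mathcal G$ be the set of $(1/r)$-Lipschitz functions bounded by $1/4$. This set is convex and compact under locally uniform convergence. Put

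$$\Psi(g,\mu):=\mathbb E\big[s\,g(Z+s\alpha)-2g(Z+s\alpha)^2\big].$$

Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/4$, it suffices to find $g\in\mathcal G$ with

$$\Psi(g,\mu)+\iota\,W_2(\mu,\nu)^2/r^2\ge\iota\quad\text{for all }\mu.$$

The left side is continuous and concave in $g$ on a compact convex set, and convex in $\mu$. Under these conditions, Fan's theorem [19] allows the maximum over $g$ and the infimum over $\mu$ to be exchanged. We may thus choose $g$ after $\mu$. If $W_2(\mu,\nu)>r$, take $g=0$.

Suppose $W_2(\mu,\nu)\le r$. Let $k$ be the probability density proportional to $\exp(-|x|/r)$. Put $p=\mu*k$ and $p_\pm=p(\cdot\mp\alpha)$, and define

$$g_0:=\frac{p_+-p_-}{4(p_++p_-)},\qquad\Delta:=\int\frac{(p_+-p_-)^2}{p_++p_-}.$$

Then $g:=g_0*k$ lies in $\mathcal G$, because $\int|\nabla k|=1/r$. Jensen's inequality gives

$$\Psi(g,\mu)\ge\Psi(g_0,\mu*k)=\Delta/16.$$

Now consider the density $\bar p(x):=\frac12\int_{-1}^1p(x-t\alpha)\,dt$. The second moment of $k$ is $n(n+1)r^2$, so $W_2(\bar p,\nu)\le(n+3)r$. Moreover, $\alpha^\top\nabla\bar p=(p_--p_+)/2$. Since $\log p$ is $(1/r)$-Lipschitz, we have $\bar p\ge\frac12\exp(-2)(p_++p_-)$. Hence

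$$\frac{|\alpha|^2}{V((n+3)r)}\le\int\frac{(\alpha^\top\nabla\bar p)^2}{\bar p}\le4\Delta.$$

It follows that $\Psi(g,\mu)\ge\iota$. ∎

## Appendix V: Proof of Theorem 1

For part 3, take $\eta_t=0$ and a constant $\hat B_t$. Then $H=0$ and $E_B\le cT$, and $E_B=0$ if $B$ is known. Apply (10). Since $\mathcal R_T\le\mathcal R_T^+$, this also settles parts 1 and 2 for bounded $T$. We may therefore assume $2^J\le T$ below.

*Step 1: length of a phase.* Let $B^\circ$ be a candidate within $1/T$ of $B$. Let $W_t$ be the Wasserstein distance from $\nu$ to the law of $y_t(B)$ given $\mathcal F_t$. Then $\mathbb E\sum W_t^2\le Y$.

We use Ville's inequality in the following form. A nonnegative process that starts at $1$, and whose conditional mean grows by a factor at most $\exp(2/T)$ per step, reaches $L$ within $T$ steps with probability at most $8/L$.

If $B'=B^\circ$, then (11) and the Lipschitz bound show that each factor (12) has conditional mean at most $1+1/T$. Ville's inequality thus applies to every product that could discard $B^\circ$.

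Next let $B''=B^\circ$ and $|B'-B^\circ|>d_0\varepsilon/4$. The shift in (11) is within $\varepsilon/T$ of $s_t\alpha_t$. The mean of $|\alpha_t|^2$ over $b_t$ lies between $\varepsilon^4/c$ and $c\varepsilon^4$. By Lemma 4, the reciprocal of (12) has conditional mean at most

$$\exp\big(2/T-\iota_*(1-cW_t^2/r^2)\big),\qquad\iota_*:=\frac{\varepsilon^4}{c\,V((n+3)r)}.$$

So Ville's inequality also applies to the reciprocal of the running product multiplied by $\exp\big(\iota_*\sum(1-cW_t^2/r^2)\big)$.

There are at most $2J|\mathcal N|$ such processes. Outside an event of probability $16/T$, none reaches $L$. The exceptional event contributes at most $c$ to $E_B+H$.

On its complement, $B^\circ$ survives. Before the last step of a phase, including a phase cut off by the horizon, some survivor is farther than $d_0\varepsilon/4$ from $B^\circ$. Its product is below $L$, so at that time

$$\iota_*\sum(1-cW_t^2/r^2)\le2\log L\le c\log T.$$

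The length $n_j\le T$ of phase $j$ therefore satisfies

$$\varepsilon^2n_j\le\varepsilon^2+c\min\Big\{T\varepsilon^2,\frac{V((n+3)\ell\varepsilon)\log T}{\varepsilon^2}\Big\}+\frac c{\ell^2}\sum_{t\in\text{phase }j}W_t^2.\tag{22}$$

During the phase, $|\hat B_t-B|^2+|\eta_t|^2\le c\varepsilon^2$.

*Step 2: the bound in terms of $\Phi$.* Take the least $J$ with $4^{-J}\le1/T$, and stop probing after elimination. The remaining steps contribute at most $c$ to $E_B$. The minimum in (22) is at most $c\ell^2\Phi(T)\log T$. Summing over the phases gives

$$E_B+H\le c\ell^2\Phi(T)\log^2T+cY/\ell^2.$$

For a large constant $\ell$, this is (9) with $F=c\Phi(T)\log^2T$.

*Step 3: refinement.* Now let $J$ be a constant. By (4) and (22), elimination contributes at most $c_{J,\ell}\log T+cY/\ell^2$ to $E_B+H$. Outside the exceptional event, $B\in\mathcal D$ when refinement starts. Condition on the past at that stopping time, on the event $B\in\mathcal D$.

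Write $e_t:=y_t(B)-\omega_t$, and let $Z_t/k$ be the increment in (13). Let $c_\psi$ denote constants that may also depend on $\psi$. We average over $\eta_t$, holding $\mathcal F_t$, $y_t(B)$ and $\omega_t$ fixed. Note that $\mathbb E\eta_t=0$ and $\mathbb E\eta_t\eta_t^\top=\varepsilon_t^2I/m$.

By (11), the mean of $Z_t$ always has norm at most $c_\psi|\tilde B_t|$. It equals $-\tilde B_t$ when $\psi$ is the identity. In the atomic case, it equals $-\tilde B_t$ when $|e_t|\le r_0/2$, provided $J$ is so large that $\operatorname{diam}\mathcal D\le r_0/2$. In both cases,

$$|Z_t|^2\le c_\psi\varepsilon_t^{-2}\big(|\psi(\omega_t)|^2+|e_t|^2+|\tilde B_t|^2\big).$$

Use $|\tilde B_t|\le c2^{-J}$ and $k\varepsilon_t^2\ge\ell$, and in the atomic case $\mathbf 1\{|e_t|>r_0/2\}\le4|e_t|^2/r_0^2$. Expanding (13), we get for large $\ell$

$$k\,\mathbb E|\tilde B_{t+1}|^2-(k-1)\mathbb E|\tilde B_t|^2\le-\tfrac12\mathbb E|\tilde B_t|^2+c_\psi\big(4^{-J}+\ell^{-1}\big)\mathbb E|e_t|^2+\frac{c_\psi\,\mathbb E|\psi(\omega_t)|^2}{k\varepsilon_t^2}.$$

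For the identity, the last term and $\varepsilon_t^2$ both sum to at most $c\sqrt T$. In the atomic case, $\psi(\omega_t)=0$ and $\sum\varepsilon_t^2\le c\ell\log T$. Sum over $t$, and choose $J$ and $\ell$ so that the total coefficient of $Y$ is at most $1/(2c_*)$. This gives (9) with $F=c\sqrt T$ and $F=c_\nu\log T$, respectively. Inequality (10) completes the proof. ∎

## Appendix VI: Proof of Theorem 2

Fix a policy with finite worst-case regret, and use the opponent (15). Couple $\zeta_t$ optimally with $\omega_t$. All expectations, including $U,H,D,X$, now also average over $a$.

These quantities are finite, by induction on $t$. Indeed, an opponent may follow (15) before time $t$ and use $\nu$ afterwards. Finite regret then bounds $\mathbb E|u_t|^2$ in terms of the penalties before time $t$, which are finite by the induction hypothesis.

Let $m_t:=\mathbb E(a-\hat a_t)^2$ and $M:=\sum_{t<T}m_t$. The masks will satisfy

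$$W_2(\tilde\mu_t,\nu)^2\le4a_0^2m_t.\tag{23}$$

*Step 1: regret dominates $M+H$.* Put $E_t:=K(a)-\mathbb E[K(a)\mid h_t]$. Given $h_t$, the input is independent of $a$, so

$$\mathbb E|E_tx_t|^2\le\mathbb E|\bar u_t-K(a)x_t|^2.$$

Write each conditional variance as half the mean squared difference of two conditionally independent copies. Lemma 5 then gives $\mathbb E|E_t|^2\ge m_t/c$. Also $|E_t|\le ca_0$, and orthogonality of martingale increments gives $\mathbb E\sum|E_t-E_{t-1}|^2\le c$. Applying Lemmas 1 and 2 for each $a$ and averaging,

$$M+X\le c(1+U+H+D).\tag{24}$$

Comparing (5) with (15),

$$\xi_t=\Gamma\big(\Theta(\hat a_t)-\Theta(a)\big)\bar z_t+\Gamma(\zeta_t-\omega_t).$$

By (14), the first term has norm at most

$$c\,|\hat a_t-a|\big(|\bar u_t-K(a)x_t|+|\hat a_t-a|\,|x_t|\big).$$

Splitting according to $\chi_t$ and using (23) and (24), we find

$$D\le ca_0^2(U+M+X)\le ca_0^2(1+U+H+D).$$

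Choose $a_0^2$ to be a sufficiently small constant multiple of $1/\lambda$. The term $3\lambda D$ in (6) is then absorbed. With (24), the prior average of the regret is at least

$$(M+H)/c-c.\tag{25}$$

*Step 2: sighted opponent.* Here $\eta_t=0$, and we take $\tilde\mu_t=\nu$. By (16), the history is independent of $a$. Hence $M=T\operatorname{Var}(a)$, and (25) proves the bound on $\mathcal R_T^+$.

*Step 3: blind opponent.* Define deterministic numbers recursively by

$$r_t:=a_0/\sqrt{\mathcal I_t},\qquad\mathcal I_{t+1}:=\mathcal I_t+2\,\mathbb E|\eta_t|^2/V_e(r_t).$$

Choose $\tilde\mu_t$ with a smooth positive density $p_t$ such that $W_2(\tilde\mu_t,\nu)\le2r_t$ and $I_e(\tilde\mu_t)\le2/V_e(r_t)$. Such a law is obtained by convolving a near-maximizer in the definition of $V_e(r_t)$ with a narrow Gaussian.

The policy kernels do not depend on $a$. By (16), the score of $h_t$ with respect to $a$ is

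$$-\sum_{s<t}(f^\top\eta_s)\,e^\top\nabla\log p_s(\zeta_s).$$

Its terms are martingale differences, so its mean square is at most $\mathcal I_t-\mathcal I_0$. The van Trees inequality [20] states that, for a smooth likelihood and a prior of the chosen kind, the Bayes mean squared error is at least the reciprocal of the prior information plus the mean square of the score. Thus $m_t\ge1/\mathcal I_t$, which also verifies (23).

Since $V_e$ is nondecreasing,

$$M\ge\frac T{\mathcal I_T},\qquad H=\frac12\sum_{t<T}(\mathcal I_{t+1}-\mathcal I_t)V_e(r_t)\ge\frac12\int_{\mathcal I_0}^{\mathcal I_T}V_e(a_0/\sqrt y)\,dy.$$

For any $y_*\ge\mathcal I_0$, the cases $\mathcal I_T\le y_*$ and $\mathcal I_T>y_*$ give

$$M+H\ge\min\Big\{\frac T{y_*},\ \frac12\int_{\mathcal I_0}^{y_*}V_e(a_0/\sqrt y)\,dy\Big\}.$$

Taking $y_*=\mathcal I_0\sqrt T$ and using (4), we get $M+H\ge(\log T)/C$.

For $r\le r_*:=a_0/\sqrt{2\mathcal I_0}$, taking $y_*=a_0^2/r^2$ gives

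$$M+H\ge\min\{Tr^2,V_e(r)/r^2\}/C.$$

For $r>r_*$, (4) gives $V_e(r)/r^2\le C$. All constants are uniform in $e$. Taking the supremum over $e$ and $r$ in (25) proves the bound on $\mathcal R_T$. ∎

## Appendix VII: Proof of Corollary 1

The statement on $\mathcal R_T^+$ and part 1 follow directly from Theorems 1 and 2. For part 2, we have $V(r)\ge1/I_e(\nu)$, and $r=T^{-1/4}$ gives $\Phi(T)\gtrsim\sqrt T$.

For part 3, let $p$ be the marginal density and let $h$ be small. The layer $(1-h,1)$ has mass of order $h^q$.

To bound $V$ from below, modify the first marginal. Beyond $1-h$, replace $p$ by an exponential tail that is continuous at $1-h$ and has the same mass. Its length scale is of order $h$. Do the same at the other endpoint. The squared transport cost is $O(h^{q+2})$. The Fisher information in the first coordinate is

$$\int_{|w|<1-h}\frac{(p')^2}p+O(h^{q-2})=O(h^{q-2}).$$

To bound $V$ from above, suppose $W_2(\mu,\nu)^2\le\delta h^{q+2}$ for a small constant $\delta$. Given $e$, choose a coordinate $i$ with $|e_i|\ge n^{-1/2}$. Let $\varphi$ be a nondecreasing $C^1$ function of $w_i$ that vanishes below $1-3h$, has slope $1/h$ on $[1-2h,1+h]$, and is bounded by $5$. An optimal coupling moves mass at most $\delta h^q$ farther than $h$. Hence

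$$\Big|\int e^\top\nabla\varphi\,d\mu\Big|\gtrsim h^{q-1},\qquad\int\varphi^2d\mu\lesssim h^q,$$

and so $I_e(\mu)\gtrsim h^{q-2}$.

Therefore $V(r)\asymp r^{2(2-q)/(2+q)}$ as $r\to0$. Balancing the two terms of $\Phi$ gives $\Phi(T)\asymp T^{2q/(2+3q)}$, and Theorems 1 and 2 apply. ∎

## References

[1] K. Kim and I. Yang, "Minimax control of ambiguous linear stochastic systems using the Wasserstein metric," arXiv:2003.13258, 2020.

[2] K. Kim and I. Yang, "Distributional robustness in minimax linear quadratic control with Wasserstein distance," arXiv:2102.12715, 2021.

[3] F. Al Taha, S. Yan, and E. Bitar, "A distributionally robust approach to regret optimal control using the Wasserstein distance," arXiv:2304.06783, 2023.

[4] L.-B. Fiechtner and J. Blanchet, "Distributionally robust regret optimal LQR with common stage-law ambiguity," arXiv:2604.06158, 2026.

[5] Y. Abbasi-Yadkori and C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," *COLT*, 2011.

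[6] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[7] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," *ICML*, 2020.

[8] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680, 2022.

[9] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[10] M. Simchowitz, "Making non-stochastic control (almost) as easy as stochastic," *NeurIPS*, 2020.

[11] G. Vinnicombe, "Examples and counterexamples in finite L2-gain adaptive control," *MTNS*, 2004.

[12] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," *L4DC*, 2021.

[13] A. Rantzer, "Minimax optimal dual control: The single input case," arXiv:2604.18550, 2026.

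[14] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[15] J. W. Polderman, "On the necessity of identifying the true parameter in adaptive LQ control," *Systems Control Lett.*, vol. 8, 1986.

[16] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[17] S. Shaer, G. Maman, and Y. Romano, "Model-X sequential testing for conditional independence via testing by betting," *AISTATS*, 2023.

[18] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[19] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
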